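# Consistent Rank-Breaking for Random Utility Models with Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-breaking fits a random utility model (RUM) to the pairwise comparisons found at chosen positions of each ranking. Non-uniform breakings are known to be consistent for the Plackett-Luce model and its mirror image. We construct a third such model, in which i.i.d. exponential noise is multiplied by one common random sign. We then prove that there is no fourth. Under a mild smoothness assumption, a RUM with an arbitrary joint noise distribution has a consistent non-uniform breaking if and only if its three-alternative marginals are those of one of these three models. Outside the two Plackett-Luce cases, every consistent breaking on $m$ alternatives has at least $\binom m2-1$ edges, and the new model attains this bound. Consistency here is required for all connected symmetric composite-likelihood weights. For exchangeable noise, the same three cases remain when it is required for only one weight vector.

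## 1. Introduction

Which pairwise comparisons can be dropped from a ranking without biasing the inference? In a *random utility model* (Thurstone, 1927), an agent adds noise to the utilities of $m$ alternatives and reports their order. The likelihood is a high-dimensional integral, so it is common to apply *rank-breaking* first: the comparison between positions $k<l$ is kept with weight $g_{kl}$. The estimator $\mathrm{RBCML}(\mathcal G,\mathcal W)$ of Zhao and Xia (2018) combines such a breaking $\mathcal G$ with a composite marginal likelihood (CML) that has weights $\mathcal W$ on pairs of alternatives.

Zhao and Xia characterized consistency in two cases. For the Plackett-Luce model, $g_{kl}$ must depend only on $k$, so $m-1$ edges suffice. For symmetric noise satisfying a tail condition, $\mathcal G$ must be uniform, so all $\binom m2$ edges are needed. Both results assume independent noise. This leaves out correlated probit, nested logit, and populations that mix several kinds of agents.

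**Our Contributions.** We determine how far these characterizations extend when the joint distribution of the noise is arbitrary.

- **A new model (Theorem 1).** Suppose that half of the agents add independent exponential noise and the other half subtract it. This model is symmetric, yet its consistent breakings are exactly $g_{kl}=c_0+c_1(k+l)$. They can be more efficient than the uniform breaking (Example 2).
- **A classification (Theorems 2 and 3).** A consistent non-uniform breaking exists if and only if the model agrees, on every three alternatives, with Plackett-Luce, flipped Plackett-Luce, or the new model.
- **A tight lower bound (Theorem 4).** Outside the two Plackett-Luce cases, a consistent breaking has at least $\binom m2-1$ edges.

In short: *unless a RUM looks like Plackett-Luce or its mirror image on triples, at most one edge can be dropped, and essentially one model allows even that.*

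**Related Work and Discussions.** Consistent breakings were first studied by Azari Soufiani et al. (2013, 2014) for moment estimators, under Gumbel, flipped Gumbel and symmetric independent noise. Khetan and Oh (2016, 2018) and Han and Xu (2023) analyze the accuracy of rank-breaking within the Plackett-Luce model. We know of no earlier characterization for dependent noise. Table 1 compares the results for RBCML.

| Result | Noise | Consistent breakings |
|---|---|---|
| Zhao and Xia, Theorem 8 | i.i.d. Gumbel | $g_{kl}$ depends only on $k$ |
| Zhao and Xia, Theorems 7 and 9 | independent, symmetric, tail condition | uniform |
| Theorems 1 and 4 | signed exponential on triples | $g_{kl}=c_0+c_1(k+l)$ |
| Theorem 2 | any joint law outside the three cases | uniform |

*Table 1. Characterizations of consistent breakings.*

Our classification is in the spirit of Yellott's (1977) characterization of Gumbel noise by Luce's choice axiom, a question that Strauss (1979) studied for dependent utilities. Exponential noise with a fixed sign is classical: Yellott relates it to the model of Dawkins (1969).

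Three proof devices come from Azari Soufiani et al. (2014) and Zhao and Xia (2018): restricting to consecutive positions, flipping the noise, and isolating the longest edge. We also use the Williams-Daly-Zachary identity (McFadden, 1981), which says that top-choice probabilities form a gradient. The main new step turns this identity into a differential equation for the pairwise choice probability and compares its two tails.

## 2. Preliminaries

Let $a_1,\dots,a_m$ be the alternatives, with $m\ge3$.

**Definition 1 (RUM with dependent noise).** The model is specified by the known law of a random vector $X\in\mathbb R^m$. Given $\theta\in\mathbb R^m$, the alternatives are ranked in decreasing order of $U_i=\theta_i+X_i$. **Throughout the paper, each $X_i-X_j$ with $i\ne j$ has a positive, locally Lipschitz density.**

No independence, symmetry or moment condition is imposed. Only differences of utilities matter, and estimators are normalized by $\theta_m=0$. Write
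$$p_{ij}=\Pr(a_i\succ a_j\mid\theta),\qquad r_{ij}=r_{ji}=\frac{\partial p_{ij}}{\partial\theta_i},\qquad \lambda_{ij}=\frac{r_{ij}}{p_{ij}p_{ji}}.$$

A *breaking* $\mathcal G=(g_{kl})_{k<l}$ gives each pair of alternatives in a ranking the weight of the two positions they occupy. Its *edges* are the pairs with $g_{kl}\neq0$. It is *uniform* if it is a multiple of the all-ones breaking $\mathcal G_{\rm u}$. Given $n$ i.i.d. rankings, $\kappa_{ij}$ is the sample mean of the weight of $\{a_i,a_j\}$ times $\mathbf 1\{a_i\succ a_j\}$, and $\bar\kappa_{ij}$ is its expectation.

For a nonnegative nonzero $\mathcal G$ and nonnegative weights $\mathcal W=(w_{ij})$, $\mathrm{RBCML}(\mathcal G,\mathcal W)$ maximizes
$$\sum_{i\ne j}w_{ij}\kappa_{ij}\ln p_{ij}(\theta).\tag{1}$$
It is *consistent* if, for every ground truth, maximizers exist with probability tending to one and all of them converge to the ground truth in probability. We call $\mathcal W$ *symmetric* if $w_{ij}=w_{ji}$, and *connected* if its positive entries form a connected graph. The all-ones vector is $\mathcal W_{\rm u}$.

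**Definition 2 (Consistent breaking).** $\mathcal G$ is *consistent* if $\mathrm{RBCML}(\mathcal G,\mathcal W)$ is consistent for every connected symmetric $\mathcal W$.

This is the natural requirement when $\mathcal W$ is tuned, as in Zhao and Xia's adaptive algorithm.

**Definition 3 (Balance).** Let $J_{ij}=\bar\kappa_{ij}p_{ji}-\bar\kappa_{ji}p_{ij}$. A breaking, possibly with negative weights, is *balanced* if $J_{ij}=0$ for all $i,j,\theta$. It is *weakly balanced* if $\sum_{j\ne i}\lambda_{ij}J_{ij}=0$ for all $i,\theta$.

Each notion defines a linear space containing $\mathcal G_{\rm u}$.

For real $\alpha$, put $\beta=1-\alpha$, and let $\mathcal A_\alpha$ be the space of breakings $g_{kl}=c_0+c_1(\beta k+\alpha l)$. For $m=3$ it is spanned by $\mathcal G_{\rm u}$ and
$$\mathcal G_\alpha=(g_{12},g_{13},g_{23})=(\alpha,0,-\beta).$$
Still for $m=3$, let $t_i$ be the probability that $a_i$ is first, and let $\{i,j,h\}=\{1,2,3\}$. Since $\Pr(a_h\succ a_i\succ a_j)=p_{ij}-t_i$, the breaking $\mathcal G_\alpha$ has
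$$J_{ij}=t_i(\alpha p_{ij}+\beta p_{ji})-t_j(\alpha p_{ji}+\beta p_{ij})-\alpha(p_{ij}p_{ih}-p_{ji}p_{jh}).\tag{2}$$

For any $m$, if $a_i$ and $a_j$ occupy the positions $k<l$, then
$$\beta k+\alpha l=\beta+\alpha m-\sum_{h\ne i,j}\big(\alpha\mathbf 1\{a_h\text{ is below both}\}-\beta\mathbf 1\{a_h\text{ is above both}\}\big).\tag{3}$$
Each summand is the weight that $\mathcal G_\alpha$ gives to the pair within a triple. So if $\mathcal G_\alpha$ is balanced on every triple, all of $\mathcal A_\alpha$ is balanced.

**Example 1.** I.i.d. Gumbel noise gives the Plackett-Luce model, where $t_i/t_j=p_{ij}/p_{ji}$. By (2), $\mathcal G_0$ is balanced. *Flipping*, which replaces $(X,\theta)$ by $(-X,-\theta)$, reverses all rankings and exchanges the roles of $\alpha$ and $\beta$. So $\mathcal G_1$ is balanced for flipped Gumbel noise.

## 3. The Signed Exponential Model

**Definition 4.** The *signed exponential model* has $X_i=SE_i$, where $E_1,\dots,E_m$ are i.i.d. standard exponential and $S$ is an independent uniform sign.

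The vector $X$ is exchangeable and has the same law as $-X$. Its coordinates and their differences are standard Laplace, so the objective (1) is concave.

**Lemma 1.** In the signed exponential model with $m=3$, the quantity $t_i-p_{ij}p_{ih}$ does not depend on $i$. Hence $\mathcal G_{1/2}$ is balanced.

**Proof:** Assume $\theta_1\ge\theta_2\ge\theta_3$, and put $A=e^{\theta_2-\theta_1}$ and $B=e^{\theta_3-\theta_2}$. For either sign, $p_{21}=A/2$, $p_{32}=B/2$ and $p_{31}=AB/2$.

By memorylessness, the utilities above $\theta_1$ (when $S=1$) or below $\theta_3$ (when $S=-1$) are in uniformly random order. This gives
$$(t_2,t_3)=\Big(\frac A2-\frac{A^2B}6,\ \frac{AB}2-\frac{A^2B}6\Big)\ \text{ given }S=1,$$
$$(t_2,t_3)=\Big(\frac A2-\frac{AB^2}6,\ \frac{AB^2}3\Big)\ \text{ given }S=-1.$$
Averaging and using $t_1=1-t_2-t_3$, we find $t_i-p_{ij}p_{ih}=AB(3-A-B)/12$ for each $i$. Now apply (2). ∎

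**Theorem 1.** $\mathrm{RBCML}(\mathcal G,\mathcal W)$ is consistent for the signed exponential model if and only if $g_{kl}=c_0+c_1(k+l)$ for some $c_0,c_1$ and $\mathcal W$ is connected and symmetric.

The "if" direction rests on Lemma 1 and (3). Complete proofs of all theorems are in the appendix.

In particular, $g_{kl}=2m-1-k-l$ is consistent, and it omits the edge $\{m-1,m\}$. For $m=3$ this is the breaking $(2,1,0)$, which Zhao and Xia exclude in their Lemma 10 by means of the tail condition.

Their Theorem 7 and Corollary 1 therefore need independence. Replace $X_i$ by $X_i-X_1+N$, with $N$ an independent standard Gaussian. The rankings do not change, all marginals are symmetric with continuous positive densities, and one marginal is Gaussian.

No independent noise generates the same rankings. For $s_1+s_2+s_3=0$,
$$E\,e^{\mathrm i(s_1X_1+s_2X_2+s_3X_3)}=\operatorname{Re}\prod_j\frac1{1-\mathrm is_j}=\frac{1+\frac12\sum_js_j^2}{\prod_j(1+s_j^2)}.\tag{4}$$
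Independence would make $\ln(1+s_1^2+s_1s_2+s_2^2)$ a sum of functions of $s_1$, $s_2$ and $s_1+s_2$. The operator $\partial_1\partial_2(\partial_1-\partial_2)$ annihilates such sums, but it does not annihilate the degree-six Taylor term of this function.

**Example 2 (A non-uniform breaking can be more efficient).** Let $m=3$, $\theta=(u,0,0)$, $p=p_{12}$ and $q=1-p$. By Lemma 1, $a_1$ is first, second or third with probabilities
$$p(1+2p)/3,\qquad 4pq/3,\qquad q(1+2q)/3.$$
Take $\mathcal G=(1+c,1,1-c)$ and $\mathcal W_{\rm u}$. In these three cases, the $\theta_1$-derivative of (1) for one ranking is proportional to
$$q(2+c),\qquad q-p-c,\qquad -p(2-c).$$
For $c=(p-q)/(2+4pq)$, this is a multiple of the $\theta_1$-score of the full likelihood. By symmetry, the contrast $\theta_1-(\theta_2+\theta_3)/2$ decouples from $\theta_2-\theta_3$ in the linearized estimating equations. So this breaking attains the Cramér-Rao bound for the first contrast at this $\theta$. The uniform choice $c=0$ does so only when $u=0$.

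## 4. Consistency of RBCML under Dependent Noise

**Definition 5 (Types).** Let $X^{(0)}$ be i.i.d. Gumbel, let $X^{(1)}=-X^{(0)}$, and let $X^{(1/2)}$ be signed exponential. A RUM has *type* $\alpha\in\{0,\frac12,1\}$ if there are $\mu\in\mathbb R^m$ and $\sigma>0$ such that, on every three alternatives, the differences of $X$ have the same joint law as those of $\mu+\sigma X^{(\alpha)}$.

**Theorem 2 (Classification).** A RUM has a consistent non-uniform breaking if and only if it has type $0$, $\frac12$ or $1$.

For exchangeable noise, a special choice of $\mathcal W$ creates no further cases.

**Theorem 3.** Let $X$ be exchangeable. If $\mathrm{RBCML}(\mathcal G,\mathcal W)$ is consistent for some non-uniform $\mathcal G$ and some $\mathcal W$, then the RUM has type $0$, $\frac12$ or $1$.

**Proof sketch:** Both theorems reduce to exchangeable noise on three alternatives for which some $\mathcal G_\alpha$ is weakly balanced. Expanding around $\theta_2=\theta_3$ gives a differential equation for $p_{12}$, and flipping gives a second one. They are compatible only if $\alpha\beta(\alpha-\beta)=0$. The solution is logistic when $\alpha\beta=0$ and Laplace when $\alpha=\beta$. ∎

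**Corollary 1.** Only uniform breakings are consistent for Gaussian noise with any positive definite covariance matrix. The same holds for nested logit with at least two nests and some correlated pair.

Indeed, Gaussian differences are neither logistic nor Laplace. In nested logit the differences are logistic, but their scales are not all equal.

## 5. A Tight Lower Bound on the Number of Edges

The type constrains only triples. A RUM of type $\frac12$ could therefore conceivably use its higher-order dependence to admit a sparse breaking. The next theorem excludes this.

**Theorem 4.** For every RUM of type $\frac12$, the consistent breakings are the nonnegative nonzero members of $\mathcal A_{1/2}$. Consequently, if a RUM has neither type $0$ nor type $1$, every consistent breaking has at least $\binom m2-1$ edges. This applies in particular whenever $X$ and $-X$ have the same law. The signed exponential model attains the bound for every $m\ge3$.

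**Proof sketch:** Any further balanced breaking yields one on four alternatives. Its balance equation forces an explicit formula for part of the four-variable characteristic function, and that formula lacks a symmetry it must have. ∎

## 6. Summary and Future Work

Exactly three types of RUM admit consistent non-uniform breakings, and only the two Plackett-Luce types can admit sparse ones. Two questions remain open. The first is whether, for non-exchangeable noise, some other breaking can be consistent for one particular $\mathcal W$. The second is to list all consistent breakings for models that agree with Plackett-Luce on triples but not on larger sets.

## References

- Azari Soufiani, H., Chen, W. Z., Parkes, D. C., and Xia, L. Generalized method-of-moments for rank aggregation. *NIPS*, 2013.
- Azari Soufiani, H., Parkes, D. C., and Xia, L. Computing parametric ranking models via rank-breaking. *ICML*, 2014.
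- Dawkins, R. A threshold model of choice behaviour. *Animal Behaviour*, 17, 1969.
- Han, R. and Xu, Y. A unified analysis of likelihood-based estimators in the Plackett-Luce model. arXiv:2306.02821, 2023.
- Khetan, A. and Oh, S. Data-driven rank breaking for efficient rank aggregation. *JMLR*, 17, 2016.
- Khetan, A. and Oh, S. Generalized rank-breaking: computational and statistical tradeoffs. *JMLR*, 19, 2018.
- McFadden, D. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press, 1981.
- Strauss, D. Some results on random utility models. *Journal of Mathematical Psychology*, 20, 1979.
- Thurstone, L. L. A law of comparative judgment. *Psychological Review*, 34, 1927.
- Yellott, J. I. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15, 1977.
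- Zhao, Z. and Xia, L. Composite marginal likelihood methods for random utility models. *ICML*, 2018. arXiv:1806.01426.

## Appendix: Proofs

Lemmas 2 and 3 adapt Theorem 5 and Lemmas 6 and 11 of Zhao and Xia (2018) to dependent noise.

**Lemma 2.**

(a) If $\mathrm{RBCML}(\mathcal G,\mathcal W)$ is consistent, then for all $i$ and $\theta$,
$$\sum_{j\ne i}\lambda_{ij}(w_{ij}\bar\kappa_{ij}p_{ji}-w_{ji}\bar\kappa_{ji}p_{ij})=0.\tag{5}$$
Consistent breakings are balanced. For exchangeable noise, consistency for one $\mathcal W$ implies weak balance.

(b) In a RUM of type $\alpha$, every $\mathcal G\in\mathcal A_\alpha$ is balanced. It is consistent if it is nonnegative and nonzero.

**Proof:** (a) The gradient of (1) vanishes at a maximizer and is continuous in $(\kappa,\theta)$. Letting $n\to\infty$ gives (5). For symmetric $\mathcal W$, (5) reads $\sum_jw_{ij}\lambda_{ij}J_{ij}=0$, and varying one weight gives $J_{ij}=0$.

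For exchangeable noise, (5) also holds for every relabeling of $\mathcal W$. Consistency forces $\mathcal W\ne0$, so the average of these relabelings is a positive multiple of $\mathcal W_{\rm u}$.

(b) Balance follows from Example 1, Lemma 1 and (3). Thus $\bar\kappa_{ij}=c_{ij}p_{ij}$, where $c_{ij}=c_{ji}$ is the expected weight of the pair.

A nonnegative nonzero $\mathcal G\in\mathcal A_\alpha$ can vanish only where $\beta k+\alpha l$ takes one of its extreme values. This fixes every summand in (3). All orders of a triple have positive probability, so $c_{ij}>0$.

At ground truth $\theta^0$, the expectation of (1) is
$$\sum_{i<j}w_{ij}c_{ij}\big[p_{ij}(\theta^0)\ln p_{ij}(\theta)+p_{ji}(\theta^0)\ln p_{ji}(\theta)\big].$$
By Gibbs' inequality and connectivity, its only maximizer is $\theta^0$, and it tends to $-\infty$ as $|\theta|\to\infty$. Once all $\kappa_{ij}\ge\bar\kappa_{ij}/2$, the objective (1) is at most half of this function. Hence its maximizers exist and eventually lie in a fixed compact set. Uniform convergence on that set gives consistency. ∎

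**Lemma 3.** If $\mathcal G$ is balanced, its restriction to any $s$ consecutive positions is balanced for any $s$ alternatives. The same holds for weak balance.

**Proof:** Remove one alternative $a_h$ at a time by letting $\theta_h\to+\infty$ or $\theta_h\to-\infty$. For $i,j\ne h$, $J_{ij}$ converges to its value for the breaking with the first or last position deleted.

For weak balance, note also that $|\lambda_{ih}J_{ih}|\le2r_{ih}\max|g_{kl}|$. The function $\sum_ir_{ih}$ is integrable in $\theta_h$, so it tends to zero along some sequence in either direction. ∎

**Lemma 4.** Suppose that $\mathcal G$ is balanced, or that $X$ is exchangeable and $\mathcal G$ is weakly balanced. If $g_{k,k+1}=0$ for all $k$, then $\mathcal G=0$.

**Proof:** Otherwise, apply Lemma 3 to the positions spanned by a shortest edge. We may then assume that $m\ge3$ and that the only edge is $\{1,m\}$.

*Balanced case.* Let $E_{ij}(L)=\{X_j-X_i>L\}$ and $F(L)=\sum_{i\ne j}\Pr(E_{ij}(L))>0$. Set $\theta_i=L$, $\theta_j=0$ and all other $\theta_h=cL$, with $c\in\{\frac13,\frac23\}$. Balance gives
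$$\Pr(a_j\text{ first},\,a_i\text{ last}\mid E_{ij}(L))=\Pr(a_i\text{ first},\,a_j\text{ last}\mid a_i\succ a_j)\to1\quad(L\to\infty).$$
Use both values of $c$. Given $E_{ij}(L)$, with probability $1-o(1)$, every other $h$ satisfies $X_j-X_h>2L/3$ and $X_h-X_i>2L/3$. Hence
$$F(4L/3)\ge(1-o(1))F(L).$$

It also follows that, given $E_{ij}(L)$, the coordinate $X_j$ is the largest with probability $1-o(1)$. Applied to the pair $(i,h)$, this shows that $E_{ih}(2L/3)\cap\{X_h\text{ is not largest}\}$ has probability $o(F(2L/3))$. That event contains all but a fraction $o(1)$ of $E_{ij}(L)$, so $F(L)=o(F(2L/3))$. This contradicts the last display, because $(4/3)^2>3/2$.

*Exchangeable case.* At $\theta=(\pm L,0,\dots,0)$ all $J_{1j}$ are equal, so they vanish. Thus
$$\Pr(a_1\text{ first})/p_{12}=\Pr(a_1\text{ last})/p_{21},$$
and both sides tend to $1$. Use both signs and relabel. Given $X_2-X_1>L$, with probability $1-o(1)$ we have both $X_3-X_1>L$ and $X_2>X_3$. But given $\min(X_2,X_3)-X_1>L$, the event $X_2>X_3$ has probability $\frac12$, a contradiction. ∎

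**Identities for three alternatives.** Fix $m=3$ and the breaking $\mathcal G_\alpha$. Put $\delta=\alpha-\beta$, $M(p)=\beta+\delta p$, and
$$P=\frac{p_{12}+p_{13}}2,\qquad d=\frac{p_{13}-p_{12}}2,\qquad y=p_{23}-\frac12,\qquad\eta=\frac{t_2-t_3}2.$$
For any noise, (2) gives
$$J_{12}-J_{13}=\alpha(d+2(1-P)y)-\delta d(1+t_1)-2(1-M(P))\eta,\tag{6a}$$
$$J_{23}=\eta+\delta y(1-t_1)-\alpha(d+2(1-P)y),\tag{6b}$$
$$J_{12}+J_{13}=(1+M(P))t_1-P(\beta+2\alpha P)+2d(\alpha(d+y)-\delta\eta).\tag{6c}$$
Weak balance means that $\lambda_{12}J_{12}=\lambda_{23}J_{23}=-\lambda_{13}J_{13}$. We call this common value $K$. Three facts will be used.

**(F1)** *If $d=0$ and $J_{12}+J_{13}=0$ along a sequence with $P\to0$, then $\beta\ge0$.* By (6c), any limit point $\tau\in[0,1]$ of $t_1/P$ satisfies $\tau=\beta(1-\tau)$.

**(F2)** *For $\alpha\in\{0,\frac12,1\}$, weak balance and the functions $p_{ij}$ determine the joint law of the differences.* For $\alpha=0$, the vector $t$ is the stationary law of the irreducible chain with rates $\lambda_{ij}p_{ji}$. For $\alpha=\frac12$, (2) gives $J_{12}+J_{23}+J_{31}=0$. So $K=0$, and (2) determines each $t_i-t_j$. In both cases $t_1(\theta)$ is determined, and it is the joint CDF of $(X_2-X_1,X_3-X_1)$. The case $\alpha=1$ follows by flipping.

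**(F3)** *We have $t=\nabla\Psi$, where $\Psi(\theta)=E[\max_iU_i-\max_iX_i]$.* This follows from dominated convergence, since ties have probability zero.

**Lemma 5.** Let $m=3$, let $X$ be exchangeable, and let $\mathcal G_\alpha$ be weakly balanced. Then $\alpha\in\{0,\frac12,1\}$ and the RUM has type $\alpha$.

**Proof:** Write $p_{ij}=p(\theta_i-\theta_j)$, $q=1-p$, $r=p'$ and $\lambda=r/(pq)$. Rescale the noise so that $r(0)=1$, which makes $\lambda=4$ at the origin. Flipping leaves these functions unchanged. A prime denotes $d/du$. We also use $p=p(u)\in(0,1)$ as the independent variable, and a dot denotes $d/dp$.

**Step 1: the diagonal.** At $\theta=(u,0,0)$, exchangeability gives $J_{23}=0$, so $K=0$. By (F1) and flipping, $\alpha,\beta\in[0,1]$. By (6c), $t_1=T(p)$, where
$$(1+M)T=p(\beta+2\alpha p).$$
Differentiating gives
$$(1+M)\dot T+\delta T=\beta+4\alpha p,\qquad(1+M)\ddot T+2\delta\dot T=4\alpha.\tag{7}$$

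**Step 2: expansion around the diagonal.** Take $\theta=(u,\varepsilon,-\varepsilon)$ with $\varepsilon\downarrow0$. Then $d/\varepsilon\to r$, $y/\varepsilon\to2$ and $t_1\to T$, locally uniformly in $u$.

Equations (6a) and (6b) form a linear system for $(K/\varepsilon,\eta/\varepsilon)$. Its limit is nonsingular, because $1/\lambda+(1-M)/4>0$. So this pair converges locally uniformly to locally Lipschitz functions $(\Gamma,D)$ satisfying
$$2\Gamma/\lambda=\alpha(r+4q)-\delta r(1+T)-2(1-M)D,$$
$$\Gamma/4=D+2\delta(1-T)-\alpha(r+4q).$$

The left side of (6c) is $K\,(1/\lambda(u-\varepsilon)-1/\lambda(u+\varepsilon))$. Since $\lambda$ is locally Lipschitz, (6c) shows that $(t_1-T(P))/\varepsilon^2$ converges almost everywhere, boundedly on compact sets.

We identify this limit using (F3). Since $\partial_\varepsilon\Psi(u,\varepsilon,-\varepsilon)=2\eta$, the quotient $(\Psi(u,\varepsilon,-\varepsilon)-\Psi(u,0,0))/\varepsilon^2$ tends to $D$ locally uniformly. Differentiating in $u$ gives $(t_1-T(p))/\varepsilon^2\to D'$ as distributions. Also $(T(P)-T(p))/\varepsilon^2\to\dot Tr'/2$ almost everywhere and locally boundedly. Therefore, almost everywhere,
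$$2\Gamma\lambda'/\lambda^2=(1+M)(D'-\dot Tr'/2)+2r(\alpha(r+2)-\delta D).$$

Define $Z$ by $D=2-2Z+r\dot T/2$. By (7), the last three displayed equations become
$$\Gamma/\lambda=r(M\dot T-2\alpha p)+2(1-M)Z-2\beta p,\tag{8a}$$
$$\Gamma/4=r(\dot T/2-\alpha)-2Z+4\alpha p-2\delta T,\tag{8b}$$
$$(1+M)\dot Z+\Gamma\dot\lambda/\lambda^2=2\beta+2\delta Z+r(2\alpha-\delta\dot T).\tag{8c}$$

Moreover, $Z\ge0$. Lowering $\theta_3$ raises $t_2$ by at most the increase in $p_{23}$, so
$$t_2(u,\varepsilon,-\varepsilon)\le t_2(u,\varepsilon,\varepsilon)+y=\tfrac12\big(1-T(p(u-\varepsilon))\big)+y.$$
Together with $t_1=T(p)+O(\varepsilon^2)$, this gives $D\le2+r\dot T/2$.

**Step 3: the case $\alpha=\frac12$.** Here $K=0$ as in (F2), so $\Gamma=0$. Also $T=p(1+2p)/3$. Then (8b) gives $Z=p+r(2p-1)/6$, and (8c) becomes
$$(p-\tfrac12)\dot r=r-1.$$
So $r$ is affine in $p$ on $(0,\frac12]$, with value $1$ at $p=\frac12$. Since $r$ is integrable in $u$, its limit at $p=0$ is zero. Hence $r=2p$ on this interval. By symmetry $p$ is a Laplace CDF, and Lemma 1 and (F2) give type $\frac12$.

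**Step 4: a single differential equation.** From now on $\delta\ne0$. Put $Z=pz$ and $\Gamma=p\lambda H$. Since $r=\lambda pq$, equations (8a) and (8b) read
$$\begin{aligned}H&=\lambda q(M\dot T-2\alpha p)+2(1-M)z-2\beta,\\ \lambda H&=2\lambda q(\dot T-2\alpha)-8z+16\alpha-8\delta T/p.\end{aligned}\tag{9}$$
This system has determinant $8+2\lambda(1-M)>0$. It defines $z$ and $H$ as smooth rational functions of $(p,\lambda)\in[0,1)\times[0,\infty)$. Equation (8c) becomes
$$C(p,\lambda)\,\frac{p\dot\lambda}{\lambda}=N(p,\lambda)\quad\text{almost everywhere},\tag{10}$$
where, with subscripts denoting partial derivatives,
$$C=H+(1+M)\lambda z_\lambda,$$
$$N=2\beta+2\delta pz+\lambda pq(2\alpha-\delta\dot T)-(1+M)(z+pz_p).$$

At $p=0$ we have $M=\beta$ and $\dot T=T/p=\beta/(1+\beta)$. Solving (9) gives
$$(1+\beta)z(0,\lambda)=\frac{16-8\beta+(6\beta^2+4\beta-4)\lambda-\beta^2\lambda^2}{8+2\alpha\lambda}.$$
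Therefore
$$N(0,\lambda)=\frac{Q_\beta(\lambda)}{8+2\alpha\lambda},\qquad Q_\beta(\lambda)=\beta^2(\lambda-4)(\lambda-6)+4(\lambda-4)+24\alpha\beta.\tag{11}$$
We also have $N(0,0)=3\beta-2$ and $C(0,0)=4\delta/(1+\beta)$. By flipping, the same function $\lambda$ satisfies (10) with $\alpha$ and $\beta$ exchanged.

**Step 5: the limit $p\to0$.** First, $\lambda$ is bounded. To see this, flip if necessary so that $\beta>0$. For small $p$, (9) and $z\ge0$ give $H\ge c\lambda-2$ and $\lambda H\le c'(1+\lambda)$, for constants $c,c'>0$. These inequalities bound $\lambda$.

Next, flip if necessary so that $\delta>0$. Then $C(0,0)>0>N(0,0)$, so the rational functions $C(0,\cdot)$ and $N(0,\cdot)$ have finitely many zeros.

Suppose that $\liminf\lambda<\limsup\lambda$. Choose a closed interval strictly between them that contains none of these zeros. For small $p$, (10) gives $\dot\lambda$ a fixed sign whenever $\lambda$ lies in this interval. So $\lambda$ cannot cross it in both directions, a contradiction. Hence $\lambda$ has a limit $\lambda^*$.

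If $\lambda^*=0$, then (10) gives $\dot\lambda<0$ for small $p$. This is impossible for a positive function that tends to $0$ as $p\downarrow0$. So $\lambda^*>0$.

Suppose that $Q_\beta(\lambda^*)\ne0$. Then $N(p,\lambda(p))$ stays away from zero for small $p$. Since $\dot\lambda$ is locally bounded, (10) shows that the bounded continuous function $C(p,\lambda(p))$ has no zeros there. So $p\dot\lambda/\lambda$ has a fixed sign and stays away from zero. Then $\ln\lambda$ diverges, a contradiction.

Thus $Q_\beta(\lambda^*)=0$. The same argument for the flipped equation gives $Q_\alpha(\lambda^*)=0$. Now
$$Q_\alpha-Q_\beta=\delta(\lambda-4)(\lambda-6),\qquad Q_\beta(6)=8+24\alpha\beta>0,\qquad Q_\beta(4)=24\alpha\beta.$$
We conclude that $\lambda^*=4$ and $\alpha\beta=0$.

**Step 6: the case $\alpha\beta=0$.** By flipping, assume $\alpha=0$. Then $M=q$ and $\dot T=2/(1+q)^2$. Rescaled Gumbel noise satisfies the hypotheses with $K=0$ and $\lambda\equiv4$. Hence $H(p,4)=N(p,4)=0$ for all $p$.

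Write $N=(\lambda-4)\tilde N$ with $\tilde N$ smooth. By (11), $\tilde N(0,4)=\frac14$. Differentiating (9) in $\lambda$ at $\lambda=4$ gives $4(1+p)z_\lambda=q(1-2q)\dot T$. So
$$C(p,4)=\frac{2q(1-2q)}{(1+p)(1+q)}<0\qquad(0\le p<\tfrac12).$$
Near $p=0$, equation (10) therefore reads $\dot\lambda=-(1+o(1))(\lambda-4)/p$. So $|\lambda-4|$ is nonincreasing in $p$ there. It tends to $0$ as $p\downarrow0$, and hence vanishes near $0$.

Since $C(p,4)\ne0$, Grönwall's inequality extends $\lambda=4$ to $(0,\frac12)$, and symmetry extends it to $(0,1)$. So $p$ is logistic, and Example 1 and (F2) give type $0$. ∎

**Lemma 6.** Let $m=3$ and let $\mathcal G_\alpha$ be balanced, with $X$ not necessarily exchangeable. Then $\alpha\in\{0,\frac12,1\}$ and the RUM has type $\alpha$.

**Proof:** We first claim that $p_{23}=\frac12$ implies $p_{12}=p_{13}$. Fix $\theta_2,\theta_3$ with $p_{23}=\frac12$, and let $\theta_1$ vary.

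*Case $\delta\ne0$.* Equation (6b) gives $\eta=\alpha d$. Then (6a) gives
$$d\,\big(\alpha(2P-1)-1-t_1\big)=0.$$
If $\alpha>1$, this forces $d=0$ whenever $P<\frac12$, which contradicts (F1). Flipping excludes $\alpha<0$. For $\alpha\in[0,1]$ the second factor is negative, so $d=0$.

*Case $\delta=0$.* By (2), $t_i-t_j=p_{ij}p_{ih}-p_{ji}p_{jh}$ for all $\theta$, so $t$ is $C^1$. By (F3),
$$\partial_3(t_1-t_2)+\partial_1(t_2-t_3)+\partial_2(t_3-t_1)=0.$$
Written out, this is
$$r_{23}(p_{21}-p_{31})+r_{13}(p_{32}-p_{12})+r_{12}(p_{13}-p_{23})=0.$$
View $f=p_{12}-\frac12$ and $g=p_{13}-\frac12$ as functions of $\theta_1$. The equation says $g'f-f'g=r_{23}(g-f)$. Away from the zero of $f$, the function $\rho=g/f-1$ therefore satisfies $\rho'=r_{23}\rho/f$. So $|\rho|$ does not decrease as $\theta_1$ moves away from that zero. Since $\rho\to0$ at $\pm\infty$, we get $f=g$. This proves the claim.

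The claim holds for every labeling of the alternatives. Write $p_{ij}=F_{ij}(\theta_i-\theta_j)$, and shift the noise so that $F_{12}(0)=F_{23}(0)=\frac12$. The claim gives $F_{13}=F_{12}$, so every $F_{ij}(0)=\frac12$. It then gives $F_{ij}=F_{ih}$ for every $i$. Together with $F_{ji}(u)=1-F_{ij}(-u)$, this shows that all six functions coincide.

Now permute the coordinates of $X$ uniformly at random. The $p_{ij}$ do not change, and $\bar\kappa_{ij}$ is linear in the law of the noise. So $\mathcal G_\alpha$ is balanced for the resulting exchangeable noise. Lemma 5 identifies $\alpha$ and the $p_{ij}$. Then (F2), applied to $X$ itself, gives the type. ∎

**Lemma 7.** Suppose that either (a) the model is signed exponential and $\mathcal G$ is weakly balanced, or (b) the RUM has type $\frac12$ and $\mathcal G$ is balanced. Then $\mathcal G\in\mathcal A_{1/2}$.

**Proof:** If $g_{k,k+1}$ is affine in $k$, subtract the member of $\mathcal A_{1/2}$ with the same adjacent weights and apply Lemma 4.

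Otherwise, restrict to four consecutive positions on which $g_{k,k+1}$ is not affine. After subtracting a member of $\mathcal A_{1/2}$ and scaling, we have $m=4$, $g_{12}=g_{34}=1$ and $g_{23}=-1$. The preceding paragraph, applied to three consecutive positions, gives $g_{13}=g_{24}=0$. Put $\gamma=g_{14}$. We show that no value of $\gamma$ is possible.

**(a)** Take $\theta=(u,0,0,0)$ with $u<0$, so that $p=p_{12}=e^u/2$. Let $\pi_k$ be the probability that $a_1$ has position $k$. Weak balance at $a_1$ reads
$$\pi_3-\pi_2=(1+\gamma)\big(p\pi_4-(1-p)\pi_1\big).$$
By memorylessness, $a_1$ beats $j\ge1$ specified alternatives with probability $(2p+(2p)^j)/(2(j+1))$. Inclusion-exclusion gives
$$\pi_1=\tfrac p4+p^3,\qquad\pi_2=\tfrac p4+2p^2-3p^3,\qquad\pi_3=\tfrac{7p}4-4p^2+3p^3.$$
It follows that $1+\gamma=6(1-2p)/(3-2p)$ for all $p\in(0,\frac12)$, which is impossible.

**(b)** Normalize to $\mu=0$ and $\sigma=1$. After a random permutation as in Lemma 6, we may assume that $X$ is exchangeable. Set $\theta_1=-\theta_2=u/2$, $\Delta=U_1-U_2$ and $I_{hj}=\mathbf 1\{U_h>U_j\}$. The weight of the pair $\{a_1,a_2\}$ is
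$$g=(I_{31}+I_{32}-1)(I_{41}+I_{42}-1)+\gamma(I_{31}-I_{32})(I_{41}-I_{42}).$$
Balance says that $E[(\mathbf 1\{\Delta>0\}-p(u))g]=0$ for all $u,\theta_3,\theta_4$, where $p$ is the standard Laplace CDF.

The distributional derivative of $I_{hj}$ in $\theta_h$ is the unit mass at $U_j-X_h$. Applying $\partial_3\partial_4$ to the balance equation therefore shows that a finite signed measure in $(\theta_3,\theta_4)$ vanishes. Its Fourier transform at $(a+b,a-b)$ gives
$$E\big[(\mathbf 1\{\Delta>0\}-p(u))\,(c\cos a\Delta+(1-c)\cos b\Delta)\,V\big]=0,\tag{12}$$
where
$$c=\frac{1+\gamma}2,\qquad V=e^{\mathrm i((a+b)X_3+(a-b)X_4-a(X_1+X_2))}.$$

Let $\chi(s)=E[Ve^{\mathrm is(X_1-X_2)}]$, which is even in $s$. For $s\ne\omega$, Fubini's theorem and integration by parts give
$$\int e^{-\mathrm isu}E\big[(\mathbf 1\{\Delta>0\}-p(u))e^{\mathrm i\omega\Delta}V\big]du=\frac1{\mathrm i(s-\omega)}\Big(\chi(s)-\frac{\chi(\omega)}{1+(s-\omega)^2}\Big).$$
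Put $x=a^2+\frac14$, $y=b^2+\frac14$, $v=s^2+\frac14$ and
$$L(x,v)=\frac{3x+v}{2(x+v)+(x-v)^2},$$
so that $L(x,x)=1$. The sum of the integrals for $\omega=\pm a$ equals $2s(\chi(s)-\chi(a)L(x,v))/(\mathrm i(v-x))$, and similarly for $\pm b$. So (12) and continuity give, for all real $s$,
$$c(v-y)\big[\chi(s)-\chi(a)L(x,v)\big]+(1-c)(v-x)\big[\chi(s)-\chi(b)L(y,v)\big]=0.\tag{13}$$

Take $a\ne b$ positive and close enough that we can choose $s$ with $v=cy+(1-c)x$. If $c\notin\{0,1\}$, the terms in $\chi(s)$ cancel, leaving
$$\chi(b)L(y,v)=\chi(a)L(x,v).$$
If $c\in\{0,1\}$, the same equation follows by dividing (13) by its one linear factor and passing to the limit. By (4), $\chi(a)=L(x,y)/(4x)$. Hence
$$\chi(b)=\frac{L(x,y)\,L(x,v)}{4x\,L(y,v)},\qquad v=cy+(1-c)x.\tag{14}$$

The left side is the characteristic function of $X$ at $(b-a,-a-b,a+b,a-b)$. By exchangeability it is symmetric in $a$ and $b$. So the rational function in (14) is symmetric in $x$ and $y$ on an open set, and hence identically.

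We now compare its behavior along $x=0$ and $y=0$. None of the denominators of $L(x,y)$, $L(x,v)$ and $L(y,v)$ is divisible by $x$ or $y$, except when that factor is identically $1$.

- The numerator of $L(x,y)$ is not divisible by $x$. Nor is that of $L(x,v)$, unless $c=0$, in which case $L(x,v)\equiv1$. So (14) has a pole along $x=0$.
- The numerator of $L(y,v)$ is not divisible by $y$, unless $c=1$, in which case $L(y,v)\equiv1$. So (14) has no pole along $y=0$.

This contradicts symmetry. ∎

**Proof of Theorem 1.** The "if" direction is Lemma 2(b). Conversely, suppose that $\mathrm{RBCML}(\mathcal G,\mathcal W)$ is consistent. Lemmas 2(a) and 7(a) give $\mathcal G\in\mathcal A_{1/2}$. Then $\bar\kappa_{ij}=c_{ij}p_{ij}$, and (5) becomes
$$\sum_{j\ne i}r_{ij}c_{ij}(w_{ij}-w_{ji})=0.$$
Fix $\theta_i=\theta_j$ and send all other coordinates to $-\infty$, or all of them to $+\infty$. The other terms vanish, and $c_{ij}$ tends to $g_{12}$ or $g_{m-1,m}$, respectively. At least one of these weights is positive, so $w_{ij}=w_{ji}$.

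If $\mathcal W$ were disconnected, shifting a component that does not contain $a_m$ would leave (1) unchanged. This rules out consistency. ∎

**Proof of Theorems 2 and 3.** Each $\mathcal A_\alpha$ contains nonnegative non-uniform breakings, so Lemma 2(b) gives the "if" direction of Theorem 2.

Now let $\mathcal G$ be a non-uniform breaking as in either theorem. By Lemma 2(a), it is balanced (Theorem 2) or weakly balanced (Theorem 3). Lemma 4, applied to $\mathcal G-g_{12}\mathcal G_{\rm u}$, gives a $k$ with $g_{k,k+1}\ne g_{k+1,k+2}$.

Restrict $\mathcal G$ to positions $k,k+1,k+2$, subtract $g_{k,k+2}\mathcal G_{\rm u}$, and divide by $g_{k,k+1}-g_{k+1,k+2}$. The result is some $\mathcal G_\alpha$. By Lemma 3, it is balanced, or weakly balanced, on every triple. By Lemma 6 or Lemma 5, $\alpha\in\{0,\frac12,1\}$ and every triple has type $\alpha$.

Triples that share a pair have the same scale, so one $\sigma$ serves for all of them. The medians $\mu_{ij}$ of $X_i-X_j$ satisfy $\mu_{ij}+\mu_{jh}+\mu_{hi}=0$ on every triple, so $\mu_{ij}=\mu_i-\mu_j$ for one vector $\mu$. Hence the RUM has type $\alpha$. ∎

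**Proof of Theorem 4.** The first statement follows from Lemmas 2 and 7(b). By this and Theorem 2, if the RUM has neither type $0$ nor type $1$, every consistent breaking lies in $\mathcal A_{1/2}$. A nonnegative nonzero affine function of $k+l$ can vanish only at one of the two extreme values of $k+l$. Each extreme is attained by a single pair, namely $\{1,2\}$ or $\{m-1,m\}$. So at least $\binom m2-1$ edges are present.

Suppose that $X$ and $-X$ have the same law and that the RUM has type $0$ or $1$. Then it has both types. So $\mathcal G_1-\mathcal G_0-\mathcal G_{\rm u}=(0,-1,0)$ is balanced on triples, which contradicts Lemma 4.

Finally, by Theorem 1, $g_{kl}=2m-1-k-l$ is consistent for the signed exponential model, and it has exactly $\binom m2-1$ edges. ∎
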